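# ON THE CONVERGENCE OF SHORT-RUN MCMC FOR ENERGY-BASED MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short-run MCMC is an inexpensive way to train an energy-based model (EBM). The main theorem of Atchadé et al. (2023) states that, under a definiteness condition and a stable neural tangent kernel, the method drives a maximum mean discrepancy (MMD) between model and data to zero. We reduce the convergence argument to one Taylor estimate and the convergence of a bounded monotone series. The argument needs no small step-sizes, allows either sign in the definiteness condition, and allows the definiteness constant to be random. We also justify a step that the original proof takes for granted: a constant kernel along the iterates forces constant tangent features.

2010 *Mathematics Subject Classification.* 62L20, 62G07.

*Key words and phrases.* Energy-based models, short-run MCMC, neural tangent kernel, stochastic approximation.

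## 1. Introduction

Likelihood training of an EBM calls for samples from the model at every iteration. Nijkamp et al. (2019) use instead a few Langevin steps started from noise, and observe that the fixed points of the resulting algorithm match certain moments of the data (see also Agoritsas et al. (2023)). Theorem 1 of Atchadé et al. (2023) gives conditions under which these moments are matched in the limit. Its proof, the only one we know of, expands the squared moment error, estimates the quadratic, noise and cross terms separately, and assembles a recursion that contracts when the step-sizes are small.

**1.1. Main contributions.** We give a shorter proof, based on the remark that the hypotheses make the squared MMD *bounded*. Its expected increments therefore have bounded partial sums. Up to a summable error these increments all have the same sign, so their series converges, and the theorem follows. No contraction is needed, nor any martingale or stochastic approximation theorem such as that of Robbins and Siegmund (1971). Summing a Taylor estimate is a classical device (Polyak and Tsypkin (1973); Bertsekas and Tsitsiklis (2000); Bottou et al. (2018)). Here boundedness lets us use it without knowing whether the algorithm descends or ascends.

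This matters because the original proof reverses the sign of the mean update. The same step also replaces the current tangent features by the initial ones, although only their kernels are assumed equal. The replacement is automatic for energies that are affine in the parameter. To obtain the theorem under its stated hypotheses, we justify it in general in Proposition 2. That proposition takes longer to prove than the convergence itself, and has no counterpart in the original.

Section 2 contains the setting and the results. An example is given in Section 3, and the hypotheses are examined in Section 4. The proofs are in Section 5.

## 2. Fitting generative EBMs by short-run MCMC

We work in the setting of Atchadé et al. (2023). Let $\mathsf X\subseteq\mathbb R^p$ be a domain (an open set, or the closure of one). Let $P_n$ be the empirical measure of data $X_1,\dots,X_n\in\mathsf X$, held fixed throughout. The energy $\mathcal E_\theta(x)$ is continuously differentiable in $(x,\theta)\in\mathsf X\times\mathbb R^d$. Its tangent features and its neural tangent kernel (Jacot et al. (2018)) are

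$$G_\theta(x)\stackrel{\rm def}{=}\nabla_\theta\mathcal E_\theta(x),\qquad \mathcal K_\theta(x,y)\stackrel{\rm def}{=}\langle G_\theta(x),G_\theta(y)\rangle .$$

Writing $P(f)=\int f\,\mathrm dP$, the MMD associated with $\mathcal K_\theta$ is

$$\mathsf d_\theta(P,P')=\|P(G_\theta)-P'(G_\theta)\|_2 .$$

The generative EBM $\pi_\theta$ is the density on $\mathsf X$ of the output of a fixed number of steps

$$Y_j=Y_{j-1}-\rho_j\nabla_x\mathcal E_\theta(Y_{j-1})+\sigma_jZ_j, \tag{1}$$

where $Y_0$ has a fixed law and the $Z_j$ are independent standard Gaussian vectors. For $\theta$ in the parameter set $\Theta$, its score is

$$H_\theta(x)\stackrel{\rm def}{=}\nabla_\theta\log\pi_\theta(x),\qquad x\in\mathsf X.$$

In particular $\pi_\theta>0$ on $\mathsf X$. The theorem concerns Algorithm 2 of Atchadé et al. (2023) without regularization, which reads as follows.

**Algorithm 1.** Choose $\theta_0$, a batch size $B$, and step-sizes $\{\gamma_k,\ k\ge1\}$. For $k\ge1$:

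1. Sample independently $X_1^+,\dots,X_B^+$ from $P_n$ and $X_1^-,\dots,X_B^-$ from $\pi_{\theta_{k-1}}$.
2. Set
$$\theta_k=\theta_{k-1}+\frac{\gamma_k}{B}\sum_{i=1}^B\left[G_{\theta_{k-1}}(X_i^-)-G_{\theta_{k-1}}(X_i^+)\right].$$

The iterates are unconstrained, so the natural parameter set is $\Theta=\mathbb R^d$. We allow any convex $\Theta$ with non-empty interior that contains the iterates. Convexity is also implicit in the Taylor expansions of the original proof.

**2.1. Convergence of the algorithm.** Put $G_0\stackrel{\rm def}{=}G_{\theta_0}$ and

$$F(\theta)\stackrel{\rm def}{=}\pi_\theta(G_0)-P_n(G_0),\qquad M(\theta)\stackrel{\rm def}{=}\int_{\mathsf X}G_0(x)H_\theta(x)^\top\pi_\theta(x)\,\mathrm dx .$$

The next two assumptions are implied by those with the same names in Atchadé et al. (2023).

**H 1.** *The map $F$ is differentiable under the integral, so that its Jacobian is $M$. For some $L<\infty$, possibly depending on $\theta_0$, and all $\theta,\phi\in\Theta$,*

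$$\pi_\theta\left(\|G_0\|_2^2+\|H_\theta\|_2^2\right)\le L,\qquad \|M(\theta)-M(\phi)\|_{\mathsf{op}}\le L\|\theta-\phi\|_2 .$$

**H 2.** *The step-sizes are positive, $\sum_k\gamma_k=\infty$, and $\sum_k\gamma_k^2<\infty$.*

**Theorem 1.** *Assume H1 and H2, and fix $\varepsilon\in\{-1,+1\}$. Suppose that for some random variable $\mu>0$, almost surely, for all $k\ge1$,*

$$\varepsilon\,v^\top M(\theta_k)v\ge\mu\|v\|_2^2\quad\text{for all }v\in\mathbb R^d, \tag{2}$$

*and*

$$\mathcal K_{\theta_k}=\mathcal K_{\theta_0}. \tag{3}$$

*Then*

$$\lim_{k\to\infty}\mathbb E\left[\mathsf d_{\theta_0}(\pi_{\theta_k},P_n)\mid\theta_0\right]=0 .$$

*Proof.* See Section 5.1. □

Theorem 1 of Atchadé et al. (2023) is the case $\varepsilon=+1$: their conditions (9) and (10) are then (2) and (3), since a matrix and its transpose have the same quadratic form. Their upper bound $c_0$ on the step-sizes is not needed.

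The sign that arises in examples is $\varepsilon=-1$. For instance, if $\pi_\theta\propto e^{-\langle\theta,G\rangle}$, then $H_\theta=\pi_\theta(G)-G$, and $M(\theta)$ is *minus* a covariance matrix. Theorem 1 thus covers both the printed statement and its sign-corrected form.

At a single parameter value, equality of kernels determines the features only up to an orthogonal matrix. The next result shows that along the algorithm this matrix is the identity.

**Proposition 2.** *Assume H2, and suppose that $v^\top G_0$ is non-constant on $\mathsf X$ for every $v\ne0$. If (3) holds almost surely for all $k$, then $G_{\theta_k}=G_0$ almost surely for all $k$.*

*Proof.* See Section 5.2. □

The closest earlier statement is in Liu et al. (2020): a model whose tangent kernel is constant on the whole parameter space is affine in its parameter. Proposition 2 assumes constancy only at the iterates.

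## 3. An illustration with a one-dimensional model

We check that the hypotheses of Theorem 1 can be met. Take $\mathsf X=\Theta=\mathbb R$, $g=\tanh$, and $\mathcal E_\theta(x)=x^2/2+\theta g(x)$. Then $G_\theta=g$, so (3) holds. One step of (1) with $\rho_1=\sigma_1=1$ and $Y_0\sim\mathbf N(0,1)$ gives $Y_1=Z_1-\theta g'(Y_0)$. Hence $\pi_\theta>0$, and

$$H_\theta(x)=-\mathbb E\left[g'(Y_0)Z_1\mid Y_1=x\right],\qquad M(\theta)=-\mathbb E\left[g'(Y_1)g'(Y_0)\right]<0 .$$

Since $|g|,|g'|,|g''|\le1$, H1 holds with $L=2$.

The function $F$ decreases from $1-P_n(g)>0$ to $-1-P_n(g)<0$, so it has a zero $\theta_\star$, and $(\theta-\theta_\star)F(\theta)\le0$. The $k$-th increment has conditional mean $\gamma_kF(\theta_{k-1})$ and size at most $2\gamma_k$. Under H2 it follows that

$$(\theta_k-\theta_\star)^2+4\sum_{j>k}\gamma_j^2$$

is a non-negative supermartingale. The iterates are therefore almost surely bounded, and (2) holds with $\varepsilon=-1$ and $\mu=\inf_k|M(\theta_k)|>0$.

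## 4. Further discussion

It is important to let $\mu$ depend on the trajectory. Take $\Theta=\mathbb R^d$, and suppose that the hypotheses of Theorem 1 hold with a non-random $\mu$. Choose $x$ with $w=G_0(x)-G_0(X_1)\ne0$. By Proposition 2 and the support argument in Step 1 of its proof, (2) holds at each point $t_k=\theta_0+(\gamma_1+\dots+\gamma_k)w$. Then H1 gives

$$\varepsilon\, w^\top\left[F(t_{k+1})-F(t_k)\right]\ge\mu\gamma_{k+1}\|w\|_2^2-\tfrac L2\gamma_{k+1}^2\|w\|_2^3 .$$

Summing over $k$ contradicts the boundedness of $F$. So the statement with a non-random $\mu$, while true, is vacuous for either sign. Section 3 shows that Theorem 1 is not.

Positivity of $\pi_\theta$ enters the proof of Theorem 1 only through Proposition 2. If one assumes $G_{\theta_k}=G_0$ outright, as the original proof in effect does, then Section 5.1 is the entire proof. It then applies also to densities that vanish on part of $\mathsf X$, with the score defined $\pi_\theta$-almost everywhere.

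## 5. Proofs

Throughout, we condition on $\theta_0$. With the samples drawn at iteration $k$, set

$$w_k\stackrel{\rm def}{=}\frac1B\sum_{i=1}^B\left[G_0(X_i^-)-G_0(X_i^+)\right]. \tag{4}$$

### 5.1. Proof of Theorem 1.

If $v^\top G_0$ is constant, then $v^\top F\equiv0$, so $v^\top M\equiv0$, and (2) forces $v=0$. Proposition 2 therefore gives $\theta_{k+1}=\theta_k+\gamma_{k+1}w_{k+1}$. Given the past, $w_{k+1}$ has mean $F(\theta_k)$ and second moment at most $2L+2P_n(\|G_0\|_2^2)$.

Let $V(\theta)=\|F(\theta)\|_2^2=\mathsf d_{\theta_0}(\pi_\theta,P_n)^2$. By H1 and the Cauchy–Schwarz inequality, $F$ and $M$ are bounded and Lipschitz. Hence $V$ is bounded and $\nabla V=2M^\top F$ is Lipschitz. With $q_k=\varepsilon F(\theta_k)^\top M(\theta_k)F(\theta_k)$, Taylor's formula gives

$$\mathbb EV(\theta_{k+1})-\mathbb EV(\theta_k)=2\varepsilon\gamma_{k+1}\,\mathbb Eq_k+O(\gamma_{k+1}^2), \tag{5}$$

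with a constant independent of $k$. By (2), $q_k\ge\mu V(\theta_k)\ge0$ for $k\ge1$.

Sum (5) over $k$. Since $V$ is bounded and $\sum_k\gamma_k^2<\infty$, the non-negative series $\sum_{k\ge1}\gamma_{k+1}\mathbb Eq_k$ has bounded partial sums, so it converges. By (5) again, $\mathbb EV(\theta_k)$ has a limit $\ell$. Also $\liminf_k\mathbb Eq_k=0$, because $\sum_k\gamma_k=\infty$. For every $\delta>0$,

$$\mathbb EV(\theta_k)\le\delta^{-1}\,\mathbb Eq_k+\mathbb P(\mu<\delta)\sup V .$$

Taking the lower limit in $k$ and then letting $\delta\downarrow0$ gives $\ell=0$. The theorem follows, since $\mathbb E\sqrt{V(\theta_k)}\le\sqrt{\mathbb EV(\theta_k)}$. □

### 5.2. Proof of Proposition 2.

We use Liouville's rigidity theorem (Ciarlet (1988), Theorem 1.8-1): *a $C^1$ map from a connected open subset of $\mathbb R^d$ to $\mathbb R^d$ whose Jacobian is everywhere orthogonal has constant Jacobian.* This is elementary. The map and its local inverse are 1-Lipschitz on small balls, so the map locally preserves distances and is therefore locally affine.

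Translate the parameter so that $\theta_0=0$, and let $S$ be the closed set $\{\theta:\mathcal K_\theta=\mathcal K_0\}$. Let $W$ be the set of values of (4) as the $X_i^+$ range over the data and the $X_i^-$ over $\mathsf X$. It contains $G_0(x)-G_0(X_1)$ for every $x\in\mathsf X$, so it contains $0$ and spans $\mathbb R^d$.

*Step 1: every possible trajectory stays in $S$.* Choose $x_1,\dots,x_d$ such that the $G_0(x_i)$ form a basis, and let $A_\theta$ be the matrix with rows $G_\theta(x_i)^\top$. The $C^1$ map

$$\Phi(\theta)\stackrel{\rm def}{=}A_0^{-1}\big(\mathcal E_\theta(x_i)-\mathcal E_0(x_i)\big)_{1\le i\le d}$$

has Jacobian $J(\theta)=A_0^{-1}A_\theta$, with $\Phi(0)=0$ and $J(0)=I$. For $\theta\in S$ we have $A_\theta A_\theta^\top=A_0A_0^\top$ and $A_\theta G_\theta=A_0G_0$. Thus

$$J(\theta)\text{ is orthogonal and }G_\theta=J(\theta)^\top G_0,\qquad\theta\in S. \tag{6}$$

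The iterate $\theta_k$ is a continuous function of the samples drawn so far. Since $\pi_\theta>0$, every non-empty relatively open set of sample values has positive probability. The set where $\theta_k\notin S$ is open and has probability zero, so it is empty. By (6), for *every* sequence $(w_k)$ in $W$, the recursion

$$t_0=0,\qquad t_k=t_{k-1}+\gamma_kJ(t_{k-1})^\top w_k \tag{7}$$

therefore stays in $S$. The algorithm is the case where $w_k$ is given by (4).

*Step 2: $J=I$ on the cone generated by $W$.* Fix a finite set $W_0\subseteq W$ containing a basis, and put

$$T_r=\Big\{\sum_{w\in W_0}a_ww:\ a_w\ge0,\ \sum_{w\in W_0}a_w\le r\Big\}.$$

The set of $r\ge0$ such that $J=I$ on $T_r$ is a closed interval containing $0$. We show that it has no largest element, so that it equals $[0,\infty)$.

Let $r$ belong to it. Then $\Phi$ is the identity on $T_r$, and $\|J-I\|_{\mathsf{op}}\le1/2$ on a convex open neighborhood $N$ of $T_r$. So $\Phi$ maps $N$ diffeomorphically onto an open set, with inverse $\Psi$. For some $s>r$, this open set contains a compact neighborhood $Q$ of $T_s$. By (6), for large $k$, a step of (7) with $t_{k-1}\in\Psi(Q)$ and $w_k\in W_0$ lands in $N$ and satisfies

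$$\Phi(t_k)=\Phi(t_{k-1})+\gamma_kw_k+o(\gamma_k), \tag{8}$$

uniformly in $t_{k-1}$ and $w_k$.

Given $a=\sum_w a_ww\in T_s$, run (7) with $w_k=0$ for $k\le m$. Then use each $w\in W_0$ in turn, until the step-sizes spent on it total at least $a_w$. This is possible by H2. As $m\to\infty$, the overshoots tend to zero. So does the accumulated error in (8), because the step-sizes used after time $m$ total at most $s+o(1)$. By induction on $k$, for large $m$ the path stays in $\Psi(Q)$, and it ends at $\Psi(a+o(1))$. As $S$ is closed, $\Psi(a)\in S$.

By (6), the Jacobian of $\Psi$ is thus orthogonal on $T_s$, a convex set with non-empty interior. By Liouville's theorem and continuity it is constant there, equal to its value $I$ at $0$. Hence $\Psi$ is the identity on $T_s$, and $J=I$ on $T_s$, as required.

Since $W_0$ was arbitrary, $J=I$ at every finite non-negative combination of elements of $W$. Induction in (7) now gives $\theta_k=\sum_{j\le k}\gamma_jw_j$ and $J(\theta_k)=I$. By (6), $G_{\theta_k}=G_0$. □
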